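# Optimal Conditional Coverage on Every Interval in Online Conformal Prediction via Capped Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an online conformal predictor can control its conditional coverage on all time intervals at once. We work in the model of Bhatnagar et al. (2023). The scores may be arbitrarily dependent. Their conditional densities are at most $L$ and vanish at the target quantile to order at most $q-2$. On an interval of length $k$ where the conditional quantiles have total squared deviation $V$, the known error bound is $\tilde O(k^{-1/(2q)}+(V/k)^{1/q})$. We prove that the optimal error is

$$\sqrt{\frac{L^2V+\alpha(1-\alpha)\log\big(T/k^{1/(q-1)}\big)}{k}}$$

up to a remainder $o(\sqrt{(V+\log T)/k})$, where $T$ is the horizon and $1-\alpha$ is the target coverage. The lower bound holds for every randomized algorithm with near-optimal error over the full horizon. The upper bound is attained on all intervals by one deterministic algorithm that sees only whether it covered and knows none of $L$, $q$, $V$. For estimating the quantile itself, in contrast, we show that the term $(V/k)^{1/q}$ cannot be improved.

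## 1 Introduction

Online conformal prediction chooses the radius of a prediction set from the outcomes seen so far, with the aim of covering the next label with probability $1-\alpha$ (Gibbs and Candès, 2021). Its usual guarantee concerns the frequency of errors over a long horizon. Such a guarantee lets periods of over-coverage cancel periods of under-coverage. A more demanding goal is that the probability of coverage, given the past, be close to $1-\alpha$ at most steps of every interval.

Bhatnagar et al. (2023, Appendix C) prove a guarantee of this kind for their algorithm SAOCP. Their model allows arbitrary dependence and has two distinctive parameters. An exponent $q\ge2$ limits how flat the distribution of the true radius can be at its $(1-\alpha)$-quantile. A variance $\mathrm{Var}_I$ measures how much that quantile fluctuates within the interval $I$. The rest of the distribution may change at every step. On an interval of length $k$, they bound both the coverage error and the quantile estimation error by

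$$O\Big((\log T/k)^{1/(2q)}+(\mathrm{Var}_I/k)^{1/q}\Big).\tag{1}$$

This is never better than $k^{-1/4}$, and it becomes vacuous as $q\to\infty$.

This paper finds how far (1) can be improved. For coverage, the answer is

$$\Psi_q(T,k,V):=\sqrt{\frac{L^2V+\alpha(1-\alpha)\log\big(T/k^{1/(q-1)}\big)}{k}},\tag{2}$$

where $L$ bounds the conditional densities and $V$ bounds $\mathrm{Var}_I$. Our contributions are as follows.

- We prove that (2) is a lower bound, including its leading constant, for every algorithm whose error over the full horizon is $T^{-1/2+o(1)}$ on i.i.d. data (Theorem 4.3).
- We construct an algorithm, Capped Bisection, that attains (2) for all intervals and all $q\in[2,\infty]$ simultaneously (Section 3 and Theorem 4.2). So flatness affects the optimal coverage error only inside a logarithm. The algorithm also has $\tilde O(\sqrt k)$ strongly adaptive regret on arbitrary data.
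- For quantile estimation, we show that the optimal exponent of $1/k$ is $1/(2q-2)$, and that the exponent $1/q$ of $\mathrm{Var}_I/k$ in (1) is already optimal (Theorem 4.4).

### 1.1 Related work

**Conditional coverage in online conformal prediction.** Gibbs and Candès (2022) control local coverage under a density lower bound. Areces et al. (2025) prove convergence of conditional coverage for dependent data whose conditional quantiles are linear in the past. Closest to our results is the work of Liang, Ren and Chen (2026a). They use the same error measure, summed over the horizon, and find its minimax rate up to logarithmic factors for independent data with change points or bounded cumulative drift. They need no density bound. We do need one, but we allow dependence, ask only the quantile to be stable, and obtain the logarithm and the constant on each interval. Gui, Barber and Ma (2026) and Liang, Ren and Chen (2026b) study the trade-off between long-run coverage on arbitrary data and conditional coverage on i.i.d. data.

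**Noisy search and calibration.** Querying the median of multiplicatively updated weights is the probabilistic bisection method of Horstein (1963); see also Frazier et al. (2019). Karp and Kleinberg (2007) study noisy search with a fixed monotone response curve, and Gretta and Price (2023) find its sharp constant. Choosing a forecast as the root of a continuous test comes from deterministic calibration and defensive forecasting (Kakade and Foster, 2004; Vovk et al., 2005). Bastani et al. (2022) use threshold-dependent tests in conformal prediction.

**Adaptive online learning.** Our weights combine the Prod update (Cesa-Bianchi et al., 2007), a mixture weighted by learning rates (Koolen and van Erven, 2015), and fresh weight at each step in the spirit of fixed share (Herbster and Warmuth, 1998). Daniely and Mansour (2019) and Aggarwal (2026) show that interval regret must contain a logarithmic factor. The first phase of our lower bound is a false-alarm argument of the kind used in change detection (Lai, 1998). Our change of measure is the usual one for strong converses (Arimoto, 1973). All proofs below are self-contained.

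## 2 Preliminaries

**Online conformal prediction.** At each time $t\in[T]$ the algorithm sees an input $X_t$ and chooses a radius $\hat s_t\in\mathbb R$, which selects a set from a nested family. The label determines the true radius $S_t$, the smallest radius that covers it. We scale radii so that $S_t\in[0,1]$, and write

$$\mathrm{err}_t=\mathbf 1\{\hat s_t<S_t\},\qquad g_t=\alpha-\mathrm{err}_t .$$

Then $g_t$ is a subgradient at $\hat s_t$ of the quantile loss $s\mapsto\max\{(1-\alpha)(S_t-s),\alpha(s-S_t)\}$. The strongly adaptive regret $\mathrm{SAReg}(T,k)$ is the largest regret in this loss against a fixed radius over an interval of length $k$. The local coverage error $\mathrm{LCE}_k$ is the largest value of $|k^{-1}\sum_{t\in I}g_t|$ over such intervals.

**Distributional model.** Let $\mathcal F_t$ be generated by $X_t$ and $(X_i,\hat s_i,S_i)_{i<t}$. Given $\mathcal F_t$, the variables $S_t$ and $\hat s_t$ are independent. Let $F_t$ be the conditional distribution function of $S_t$, let $s_t^\star$ be its smallest $(1-\alpha)$-quantile, and put $\Gamma_t=F_t-(1-\alpha)$.

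For $2\le q<\infty$, the class $\mathcal P_q=\mathcal P_q(L,b,\Delta)$ consists of the processes whose conditional densities almost surely satisfy

$$f_t\le L,\qquad f_t(s)\ge b\,|s-s_t^\star|^{q-2}\quad\text{whenever }|s-s_t^\star|\le\Delta .$$

These are the two assumptions of Bhatnagar et al. (2023), with a factor $2^{q-1}$ absorbed into $b$. The class $\mathcal P_\infty$ requires only $f_t\le L$, and there we read $1/(q-1)$ as $0$.

For $I=[\tau,\tau+k-1]$, their interval quantile variation is

$$\mathrm{Var}_I=\sum_{t\in I}\mathbb E(s_t^\star-\bar s)^2,\qquad \bar s=\frac1k\sum_{t\in I}\mathbb E[s_t^\star\mid\mathcal F_\tau].$$

**Error measures.** We study the conditional coverage error and the quantile estimation error,

$$\mathrm{CCE}(I)=\frac1k\sum_{t\in I}\mathbb E|\Gamma_t(\hat s_t)|,\qquad \mathrm{QE}(I)=\frac1k\sum_{t\in I}\mathbb E|\hat s_t-s_t^\star| .$$

Bhatnagar et al. state their coverage bound for the smaller quantity $k^{-1}\sum_{t\in I}|\mathbb P[\mathrm{err}_t=1]-\alpha|$, and prove it by bounding $\mathrm{CCE}(I)$. Our upper bound therefore applies to both. Our coverage lower bound concerns $\mathrm{CCE}(I)$, since a coin toss between the empty and full sets makes the smaller quantity zero.

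**Notation.** Logarithms are natural, $\lambda=\log T$, and $\sigma^2=\alpha(1-\alpha)$. Asymptotic notation refers to $T\to\infty$ with $\alpha,L,b,\Delta,q$ fixed. It is uniform in the interval, its variation, and the process.

## 3 Capped Bisection

Regret is too coarse a tool for reaching (2). For uniform radii, a coverage error of $\varepsilon$ adds only $\varepsilon^2/2$ to the expected quantile loss. A regret of order $\sqrt k$ thus tolerates an error of order $k^{-1/4}$.

We instead control the correlation of $g_t$ with the *ramps*

$$h_{z,\delta}(x)=\max\{-1,\min\{1,(x-z)/\delta\}\}.$$

If $z$ is near $s_t^\star$, the conditional mean of $g_th_{z,\delta}(\hat s_t)$ is near $|\Gamma_t(\hat s_t)|$.

**Algorithm.** Set

$$\kappa=(\log\lambda)^{-1/2},\qquad \rho=T^{-1/2-\kappa},\qquad \mathcal G=\{e^{-\kappa j}:j=0,1,\dots\}\cap[T^{-1/2},1].$$

The learning rates are $\mathcal E=\mathcal G\cap(0,\frac12]$. The tests form the indexed family

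$$\mathcal H=\{\pm h_{z,\delta}:\delta\in\mathcal G,\ z\in\kappa\delta\mathbb Z\cap[-4,4]\}.$$

Each rate $\eta$ has a *cap* $B_\eta=\eta^{\kappa-1}$.

> **Algorithm 1: Capped Bisection.** Set $w_1(\eta,h)=T^{-2}$ for all $\eta\in\mathcal E$ and $h\in\mathcal H$. For $t=1,\dots,T$:
>
> 1. Form $H_t(x)=\sum_{\eta,h}\eta\,w_t(\eta,h)\,h(x)$.
> 2. Let $\hat s_t$ be the smallest zero of $H_t$ in $[-1,1]$. If there is none, take $\hat s_t=-1$ when $H_t>0$ and $\hat s_t=1$ when $H_t<0$.
> 3. Observe $\mathrm{err}_t$. For each $\eta$ and each $h=\pm h_{z,\delta}$, set
> $$\tilde w_t(\eta,h)=w_t(\eta,h)\big(1+\eta g_th(\hat s_t)\big)+\frac{\rho}{1+|\hat s_t-z|/\delta}.$$
> 4. Set $\chi_t(\eta)=\max\{1,B_\eta^{-1}\sum_h\tilde w_t(\eta,h)\}$ and $w_{t+1}(\eta,h)=\tilde w_t(\eta,h)/\chi_t(\eta)$.

The radius $-1$ never covers and the radius $1$ always does. Hence

$$g_tH_t(\hat s_t)\le0\quad\text{for every }t.\tag{3}$$

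Each step takes $\tilde O(\sqrt T)$ arithmetic operations.

**Choice of deposits.** We call the last term in Step 3 the *deposit*. It favors ramps near the current prediction, much as SAOCP starts each new expert at its latest radius. When $q$ is small, the predictions approach the quantile early in an interval, so the relevant ramp receives more weight. This is how the algorithm adapts to $q$.

**Choice of caps.** Without Step 4, the analysis could bound a weight only by the total amount deposited, about $\sqrt T$. The cap lowers this to about $\sqrt k$ for the rate suited to length $k$, which is what the sharp constant requires. The factor $\eta^\kappa$ gives faster rates slightly more influence in $H_t$. We show that this makes the loss from capping negligible (Lemma A.1).

## 4 Theory

### 4.1 Strongly Adaptive Regret

We first record what holds without any distributional assumption. Let

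$$R_I=\max_{h\in\mathcal H}\sum_{t\in I}g_th(\hat s_t).$$

**Proposition 4.1 (Arbitrary data).** *For all sufficiently large $T$, every sequence of true radii, and every interval $I$ of length $k$, Algorithm 1 has $R_I\le8\sqrt{k\log T}$. Consequently, for all $k\in[T]$,*

$$\mathrm{SAReg}(T,k)\le16\sqrt{k\log T},\qquad \mathrm{LCE}_k\le8\sqrt{\log T/k}.$$

The proof is in Appendix A. The gains below thus come at no cost in the order of the regret bound of SAOCP.

### 4.2 Conditional Coverage

**Theorem 4.2 (Upper bound).** *Let $q\in[2,\infty]$. For every process in $\mathcal P_q$ and every interval $I$ of length $k\ge\log^2T$, Algorithm 1 satisfies*

$$\mathrm{CCE}(I)\le\Psi_q(T,k,\mathrm{Var}_I)+o\Big(\sqrt{(\mathrm{Var}_I+\log T)/k}\Big).$$

The proof is in Appendix B.1. A lower bound needs the class to be large enough, so we assume

$$L\ge3,\qquad\text{and, if }q<\infty,\qquad b\le2^{1-q},\quad \Delta\le\tfrac12\min\{\alpha,1-\alpha\}.\tag{4}$$

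**Theorem 4.3 (Lower bound).** *Let $q\in[2,\infty]$ and assume (4). Consider any algorithm, possibly randomized and observing every $S_t$ in full, such that*

$$\mathrm{CCE}([T])\le T^{-1/2+o(1)}\quad\text{uniformly over i.i.d. processes in }\mathcal P_q.\tag{5}$$

*For all $\log^2T\le k\le T$ and $0\le V\le k/\log T$, there are a process in $\mathcal P_q$ and an interval $I$ of length $k$ with $\mathrm{Var}_I\le V$ and*

$$\mathrm{CCE}(I)\ge\Psi_q(T,k,V)-o\Big(\sqrt{(V+\log T)/k}\Big).$$

*For $k=T$, hypothesis (5) is not needed.*

Any guarantee of order $\tilde O(k^{-1/2})$ for all lengths at once includes (5). In particular, Algorithm 1 satisfies it. For every $q>2$, the two theorems match up to a factor $1+o(1)$ throughout the stated range. For $q=2$ they do so when $k\le T^{1-\Omega(1)}$ or $V=\Omega(\log T)$.

**Where the formula comes from.** The proof (Appendix C.2) holds the error at a level $\varepsilon$ through three consecutive phases.

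1. *Detection.* The quantile moves. By (5) the algorithm can afford few false alarms, so it does not react for about $\sigma^2\log(T/k)/\varepsilon^2$ steps.
2. *Search.* The new quantile lies in a flat region of width about $\varepsilon^{1/(q-1)}$. At each step we put a narrow bump of mass $2\varepsilon$ at the center of the algorithm's prediction distribution. This forces it to locate the quantile to within $\varepsilon$, which takes about $\sigma^2\frac{q-2}{q-1}\log k/\varepsilon^2$ steps.
3. *Fluctuation.* The quantile jitters by $\pm\varepsilon/L$ in a region of density $L$. The variation budget lasts $L^2V/\varepsilon^2$ steps.

The three durations sum to $k$ exactly when $\varepsilon=\Psi_q(T,k,V)$.

**Comparison with independent data.** For $q=2$ and $V=0$, the hard process is piecewise i.i.d. with at most two change points. The value $\sigma\sqrt{\log(T/k)/k}$ is thus already forced in the change-point model of Liang, Ren and Chen (2026a).

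For $q>2$, $k=T$ and $V=0$, the minimax error is

$$(1+o(1))\sqrt{\frac{q-2}{q-1}\cdot\frac{\alpha(1-\alpha)\log T}{T}}.$$

On i.i.d. data the empirical quantile has error $O(T^{-1/2})$. So letting the distribution change around a fixed quantile costs an unbounded factor.

### 4.3 Quantile Estimation

For the distance to the quantile, flatness does affect the exponents.

**Theorem 4.4 (Quantile estimation).** *Let $2\le q<\infty$. For every process in $\mathcal P_q$ and every interval $I$ of length $k$, Algorithm 1 satisfies*

$$\mathrm{QE}(I)=O\Big((\log T/k)^{1/(2q-2)}+(\mathrm{Var}_I/k)^{1/q}\Big).$$

*Conversely, assume (4) and let $k,V$ be as in Theorem 4.3. For every algorithm, some process in $\mathcal P_q$ has $\mathrm{Var}_{[k]}\le V$ and*

$$\mathrm{QE}([k])=\Omega\Big(k^{-1/(2q-2)}+(V/k)^{1/q}\Big).$$

The two parts are proved in Appendices B.2 and C.3. For $q>2$, the second part shows that no argument passing through $\mathrm{CCE}\le L\cdot\mathrm{QE}$, as the proof of (1) does, can reach (2).

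## 5 Conclusion

In the model of Bhatnagar et al. (2023), the costs of detecting a change, locating a flat quantile, and following its fluctuations add in squares. One algorithm attains their combined value on every interval. Two limitations remain. The leading term is not identified when $q=2$, $k=T^{1-o(1)}$ and $V=o(\log T)$ hold together. Also, our remainders vanish very slowly, so finding a method that approaches (2) at practical horizons is open.

## Appendix A. Basic Properties of Capped Bisection

Everything in this appendix holds for every data sequence once $T$ exceeds an absolute constant. Write $W_t(\eta)=\sum_hw_t(\eta,h)$. For $I=[\tau,\tau+k-1]$, put $\Lambda_I(\eta)=\sum_{t\in I}\log\chi_t(\eta)$.

For a fixed rate and width, the deposits in one step form a harmonic sum of size $O(\rho\lambda/\kappa)$. Since $|\mathcal G|=O(\lambda/\kappa)$, the total deposit in one step is at most some $\bar\rho=O(\rho\lambda^3/\kappa^3)\le\frac12$.

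Initially $W_1(\eta)\le1\le B_\eta$, and Step 4 preserves $W_t(\eta)\le B_\eta$. It follows that $\chi_t(\eta)\le2$. Each deposit is at least $\rho/(1+5\sqrt T)$, so

$$T^{-2}\le w_t(\eta,h)\le W_t(\eta)\le B_\eta\le1/\eta .\tag{6}$$

Unrolling the update for $h=\pm h_{z,\delta}$ gives

$$e^{\Lambda_I(\eta)}w_{\tau+k}(\eta,h)\ge w_\tau(\eta,h)\prod_{t\in I}\big(1+\eta g_th(\hat s_t)\big)+\sum_{u\in I}\frac{\rho\prod_{t\in I,\,t>u}(1+\eta g_th(\hat s_t))}{1+|\hat s_u-z|/\delta}.\tag{7}$$

### A.1 The Loss from Capping

**Lemma A.1.** *If $\eta\in\mathcal E$ and $\eta\le\lambda/\sqrt k$, then $\Lambda_I(\eta)\le\kappa(\eta R_I+2\lambda)$.*

*Proof.* For each rate $\zeta\in\mathcal E$, define

$$\Xi(\zeta)=W_{\tau+k}(\zeta)-W_\tau(\zeta)+B_\zeta\Lambda_I(\zeta).$$

By (3), the multiplicative part of Step 3 does not increase $\sum_\zeta W_t(\zeta)$. Step 4 removes weight $B_\zeta(\chi_t(\zeta)-1)\ge B_\zeta\log\chi_t(\zeta)$ from rate $\zeta$. Therefore $\sum_\zeta\Xi(\zeta)\le k\bar\rho$.

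Let $M=R_I+\sqrt k$. We claim that

$$\Xi(\zeta)\ge-B_\zeta\min\{1,\zeta M\}.$$

The bound $-B_\zeta$ follows from (6). Suppose $\zeta M\le1$, so that $\zeta\sqrt k\le1$. The family $\mathcal H$ is symmetric, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Thus every $h\in\mathcal H$ satisfies

$$\sum_{t\in I}\log(1+\zeta g_th(\hat s_t))\ge-\zeta R_I-\zeta^2k\ge-\zeta M.$$

Summing (7) over $h$ now gives

$$W_{\tau+k}(\zeta)\ge W_\tau(\zeta)e^{-\zeta M-\Lambda_I(\zeta)}\ge W_\tau(\zeta)-B_\zeta\big(\zeta M+\Lambda_I(\zeta)\big),$$

which proves the claim.

Splitting the rates at $1/M$ leaves two geometric series:

$$\sum_\zeta B_\zeta\min\{1,\zeta M\}\le\frac{M^{1-\kappa}}{1-e^{-\kappa^2}}+\frac{M^{1-\kappa}}{1-e^{-\kappa(1-\kappa)}}\le\frac{4M^{1-\kappa}}{\kappa^2}.$$

For the given rate we also have $\Xi(\eta)\ge B_\eta(\Lambda_I(\eta)-1)$. Hence

$$\Lambda_I(\eta)\le1+k\bar\rho\,\eta^{1-\kappa}+4\kappa^{-2}(\eta M)^{1-\kappa}.$$

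The middle term is $O(\lambda^4\kappa^{-3}T^{-\kappa/2})$, so it is at most $1$. For $x\ge0$ we have $x^{1-\kappa}\le\lambda^{-\kappa}(x+\lambda)$, and $\lambda^{-\kappa}=e^{-1/\kappa}$. Finally, $4\kappa^{-2}e^{-1/\kappa}\le\kappa/2$ and $\eta M\le\eta R_I+\lambda$. So

$$\Lambda_I(\eta)\le2+\tfrac\kappa2(\eta R_I+2\lambda)\le\kappa(\eta R_I+2\lambda).\qquad\blacksquare$$

### A.2 Proof of Proposition 4.1

If $k<4\lambda$, then $R_I\le k\le2\sqrt{k\lambda}$. Otherwise choose $\eta\in\mathcal E$ between $\frac12\sqrt{\lambda/k}$ and $\sqrt{\lambda/k}$. Apply (6) and (7) to the test attaining $R_I$, and then use Lemma A.1:

$$\eta R_I-\eta^2k\le\log(T^2B_\eta)+\Lambda_I(\eta)\le\tfrac52\lambda+\kappa(\eta R_I+2\lambda).$$

For $\kappa\le1/12$ this gives $\eta R_I\le4\lambda$, and so $R_I\le8\sqrt{k\lambda}$.

On $[-1,1]$, the test $h_{0,1}$ is the identity, and $h_{z,1}\equiv1$ for $z\le-2$. The latter gives the bound on $\mathrm{LCE}_k$. A best fixed radius $s$ lies in $[0,1]$, and by convexity the regret against it is at most $\sum_{t\in I}g_t(\hat s_t-s)\le2R_I$. ∎

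### A.3 A Sharp Bound for Each Ramp

Let $I_0$ consist of the first $m=\lceil k/\lambda\rceil$ steps of $I$, and put $\mathrm{dist}(z)=\frac1m\sum_{t\in I_0}|\hat s_t-z|$.

**Lemma A.2.** *Let $k\ge\lambda^2$, and let $\eta\in\mathcal E$ satisfy $k^{-1/2}\le\eta\le\sqrt{\lambda/(\kappa k)}$. For every $h=h_{z,\delta}\in\mathcal H$,*

$$\sum_{t\in I}\log\big(1+\eta g_th(\hat s_t)\big)\le\tfrac12\log(T/k)+\log\big(1+\mathrm{dist}(z)/\delta\big)+O(\sqrt\kappa\,\lambda).$$

*Proof.* Call the left side $Y$. By Proposition 4.1 and $\log(1+x)\le x$, the same sum over any prefix of $I_0$ is at most $8\eta\sqrt{m\lambda}=O(\sqrt{\lambda/\kappa})$. Lemma A.1 gives $\Lambda_I(\eta)=O(\sqrt\kappa\lambda)$.

In (7), keep only the deposits made during $I_0$. By convexity of $x\mapsto1/(1+x)$,

$$\sqrt k\ge B_\eta\ge\frac{\rho m}{1+\mathrm{dist}(z)/\delta}\,e^{Y-O(\sqrt\kappa\lambda)}.$$

It remains to note that $\log(\sqrt k/(\rho m))\le\frac12\log(T/k)+\kappa\lambda+\log\lambda$. ∎

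## Appendix B. Proofs of the Upper Bounds

Here and in Appendix C we use

$$A_1=\tfrac12\log(T/k),\qquad A_2=\tfrac12\Big(1-\frac1{q-1}\Big)\log k,\qquad A=A_1+A_2,$$

so that $k\Psi_q^2=L^2V+2\sigma^2A$. In this appendix, $V=\mathrm{Var}_I$, $v=V/k\le1$, and $\langle Y\rangle=\frac1k\sum_{t\in I}\mathbb EY_t$.

For $q<\infty$, integrating the density lower bound gives

$$|\Gamma_t(x)|\ge\frac{b}{q-1}\min\{|x-s_t^\star|,\Delta\}^{q-1}\ge b'|x-s_t^\star|^{q-1}\quad\text{for }x\in[-1,1],\tag{8}$$

where $b'=b(\Delta/2)^{q-1}/(q-1)$.

### B.1 Proof of Theorem 4.2

The following inequality contains a negative multiple of $h^2$. That term will cancel the second-order term of the multiplicative update.

**Lemma B.1.** *Let $\Gamma$ be nondecreasing and $L$-Lipschitz with $\Gamma(s^\star)=0$, and let $h=h_{z,\delta}$. For all $x$,*

$$|\Gamma(x)|\le\Gamma(x)h(x)+\frac{L\delta}2\big(1-h(x)^2\big)+\frac{L(s^\star-z)^2}{2\delta}.$$

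*Proof.* The case $\Gamma(x)=0$ is clear, so by symmetry assume $\Gamma(x)>0$. Put $u=h(x)$ and $y=(s^\star-z)/\delta$. The case $u=1$ is also clear. Otherwise $x\le z+\delta u$, and hence $\Gamma(x)(1-u)\le L\delta(u-y)(1-u)$. Now use the identity

$$2(u-y)(1-u)=1-u^2+y^2-(1-u+y)^2.\qquad\blacksquare$$

Let $\delta\in\mathcal G$ be a deterministic width, chosen below. Round $\bar s$ down to a multiple $z$ of $\kappa\delta$, and put $h_t=h_{z,\delta}(\hat s_t)$. Since $z$ is $\mathcal F_\tau$-measurable, $\mathbb E[g_th_t]=\mathbb E[\Gamma_t(\hat s_t)h_t]$ for $t\in I$. Lemma B.1 and Minkowski's inequality give

$$\mathrm{CCE}(I)\le\langle gh\rangle+\frac{L\delta}2\big(1-\langle h^2\rangle\big)+\frac{L(\sqrt v+\kappa\delta)^2}{2\delta}.\tag{9}$$

**Large variation.** Suppose $V>\lambda/\sqrt\kappa$. Choose $\delta\in[e^{-\kappa}\sqrt v,\sqrt v]$. By Proposition 4.1, $\langle gh\rangle\le8\sqrt{\lambda/k}=o(\sqrt v)$. So (9) is at most $(1+o(1))L\sqrt v$, as required.

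**Small variation.** Suppose $V\le\lambda/\sqrt\kappa$. Fix $\nu\in(0,1)$ and define $\varepsilon>0$ by $\varepsilon^2=\Psi_q^2+\nu\lambda/k$. Then

$$\sqrt{\nu\lambda/k}\le\varepsilon=O\big(\kappa^{-1/4}\sqrt{\lambda/k}\big)=o(1).$$

Choose $\delta\in\mathcal G$ and $\eta\in\mathcal E$ within a factor $e^\kappa$ of $\varepsilon/L$ and $\varepsilon/\sigma^2$, respectively. For large $T$, Lemma A.2 applies to $\eta$, and $\delta\ge\max\{k^{-1/2},\sqrt v/2\}$.

We first show that

$$\mathbb E\,\mathrm{dist}(z)=O\big(\lambda\delta^{1/(q-1)}\big).\tag{10}$$

This is trivial for $q=\infty$, so let $q<\infty$. Since $k/m\le\lambda$,

$$\frac1m\sum_{t\in I_0}\mathbb E(s_t^\star-z)^2\le\lambda(\sqrt v+\kappa\delta)^2\le9\lambda\delta^2.$$

Applying Lemma B.1 and Proposition 4.1 on $I_0$ gives

$$\frac1m\sum_{t\in I_0}\mathbb E|\Gamma_t(\hat s_t)|\le8\sqrt{\lambda/m}+\frac{L\delta}2(1+9\lambda)=O(\lambda\delta).$$

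By (8), Jensen's inequality and the triangle inequality, $\mathbb E\,\mathrm{dist}(z)\le O((\lambda\delta)^{1/(q-1)})+3\sqrt\lambda\,\delta$. This proves (10).

Since $\delta\ge k^{-1/2}$, (10) and concavity give $\mathbb E\log(1+\mathrm{dist}(z)/\delta)\le A_2+O(\log\lambda)$. Take expectations in Lemma A.2, and use $\log(1+x)\ge x-(\frac12+\eta)x^2$ for $|x|\le\eta\le\frac12$. We obtain

$$\langle gh\rangle\le\frac{A+o(\lambda)}{\eta k}+\Big(\frac\eta2+\eta^2\Big)\langle g^2h^2\rangle .$$

As $g_t\in\{\alpha,\alpha-1\}$, we have $g_t^2=\sigma^2+(2\alpha-1)g_t$. Hence $\langle g^2h^2\rangle\le\sigma^2\langle h^2\rangle+\mathrm{CCE}(I)$.

Substitute these bounds into (9). Both $\eta\sigma^2$ and $L\delta$ equal $(1+o(1))\varepsilon$, so the terms in $\langle h^2\rangle$ cancel up to $o(\varepsilon)$. What remains is

$$(1-\eta)\,\mathrm{CCE}(I)\le\frac{2\sigma^2A/k+L^2v}{2\varepsilon}+\frac\varepsilon2+o(\varepsilon)\le(1+o(1))\varepsilon .$$

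Since $\varepsilon\le\Psi_q+\sqrt{\nu\lambda/k}$ and $\nu$ was arbitrary, the theorem follows. ∎

### B.2 Proof of the Upper Bound in Theorem 4.4

Let $\delta_0=(\lambda/k)^{1/(2q-2)}+v^{1/q}$. Since $\mathrm{QE}(I)\le2$, we may assume $\delta_0<1$. Choose $\delta\in\mathcal G\cap[\delta_0/2,\delta_0]$. Choose $\mathcal F_\tau$-measurable grid centers $z_-<\bar s<z_+$, each at distance between $2\delta$ and $3\delta$ from $\bar s$, and put

$$h=\tfrac12(h_{z_-,\delta}+h_{z_+,\delta}).$$

This function is nondecreasing. It vanishes within $\delta$ of $\bar s$, and it equals $\operatorname{sign}(x-\bar s)$ when $|x-\bar s|\ge4\delta$.

Let $y_t=|s_t^\star-\bar s|$ and $E_t=\{|\hat s_t-\bar s|\ge\max(4\delta,2y_t)\}$. On $E_t$, the product $\Gamma_t(\hat s_t)h(\hat s_t)$ equals $|\Gamma_t(\hat s_t)|$. The product can be negative only if $\hat s_t$ lies between $\bar s$ and $s_t^\star$ and $y_t>\delta$. In that case it is at least $-Ly_t\ge-Ly_t^2/\delta$. By (8) and Proposition 4.1,

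$$b'\big\langle|\hat s-s^\star|^{q-1}\mathbf 1_E\big\rangle\le8\sqrt{\lambda/k}+Lv/\delta=O(\delta^{q-1}).$$

Outside $E_t$ we have $|\hat s_t-s_t^\star|\le4\delta+3y_t$. Jensen's inequality gives $\mathrm{QE}(I)=O(\delta+\sqrt v)=O(\delta_0)$. ∎

## Appendix C. Proofs of the Lower Bounds

We take $X_t$ constant. An algorithm is then described by the conditional law of $\hat s_t$ given the history $(\hat s_i,S_i)_{i<t}$. This conditional law is the same under all the data processes we compare.

### C.1 A Family of Distributions

Let $q<\infty$, $c=1-\alpha$ and $a=\frac12\min\{\alpha,1-\alpha\}$. For small $\varepsilon>0$, put

$$r=(2\varepsilon)^{1/(q-1)},\qquad J=[c-r,c+r].$$

Define a density $f$ on $[0,1]$ by $f(x)=\max\{|x-c|,r\}^{q-2}$ for $|x-c|\le a$. On each of the two remaining intervals, let $f$ be constant, with the constants chosen so that its distribution function $G$ has $G(c)=c$ and $G(1)=1$. Both constants lie in $[1,2]$.

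For $x,\theta\in J$ and $x'\in[0,1]$, we have

$$G(x)-c=\gamma(x):=2\varepsilon(x-c)/r,\qquad f(x')\ge2^{2-q}|x'-\theta|^{q-2}.$$

Call a Lipschitz function $\psi$ on $J$ *admissible* if $|\psi|\le6\varepsilon$ and $r^{q-2}\le\psi'\le2$ almost everywhere. Let $P[\psi]$ be the law whose distribution function is $c+\psi$ on $J$ and whose density is proportional to $f$ on each side of $J$. In particular, $P[\gamma]$ has density $f$.

The two proportionality factors are $1+O(\varepsilon)$, so the density of $P[\psi]$ lies between $f/2$ and $3$. Thus, under (4), if $\psi(\theta)=0$ then $P[\psi]$ has quantile $\theta$ and satisfies the density conditions of $\mathcal P_q$.

**Lemma C.1 (Change of measure).** *Fix $\nu\in(0,1]$, and let $\varepsilon$ be sufficiently small. Run one algorithm for a fixed number of steps under two processes $\mathbb P$ and $\mathbb Q$. Suppose that, given each history, $S_t$ has law $P[\psi_t+d_t]$ under $\mathbb P$ and $P[\psi_t]$ under $\mathbb Q$, where $d_t\in\mathbb R$ and both functions are admissible. If $\sum_td_t^2\le2\sigma^2K$ along every history, then every event $E$ satisfies*

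$$\mathbb P(E)\le\big(e^{(1+2\nu)K}\,\mathbb Q(E)\big)^{\nu/(1+\nu)}.$$

*Proof.* Let $p_-=1-\alpha+O(\varepsilon)$ and $p_+=\alpha+O(\varepsilon)$ be the masses of $P[\psi_t]$ to the left and right of $J$. The one-step likelihood ratio is $1+d_t/p_-$ on the left, $1$ on $J$, and $1-d_t/p_+$ on the right. By Taylor's theorem, its conditional moment of order $1+\nu$ under $\mathbb Q$ is

$$1+\frac{\nu(1+\nu)d_t^2}{2}\Big(\frac1{p_-}+\frac1{p_+}\Big)(1+O(\varepsilon))\le\exp\Big(\frac{\nu(1+2\nu)d_t^2}{2\sigma^2}\Big).$$

The algorithm's conditional laws cancel in the full likelihood ratio $Z_t$. Hence $Z_t^{1+\nu}\exp(-\nu(1+2\nu)\sum_{i\le t}d_i^2/(2\sigma^2))$ is a $\mathbb Q$-supermartingale. At the final step this gives $\mathbb E_{\mathbb Q}Z^{1+\nu}\le e^{\nu(1+2\nu)K}$. Apply Hölder's inequality to $\mathbb P(E)=\mathbb E_{\mathbb Q}[Z\mathbf 1_E]$. ∎

### C.2 Proof of Theorem 4.3

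First let $q<\infty$, and fix $\nu\in(0,1)$.

**Parameters.** If $V<\lambda/\nu$, put $K_i=\max\{A_i-3\nu\lambda,0\}$ for $i=1,2$. Otherwise put $K_1=K_2=0$. Let $K_3=L^2V/(2\sigma^2)$ and $K=K_1+K_2+K_3$. In both cases,

$$0\le k\Psi_q^2-2\sigma^2K\le3\nu(V+\lambda).\tag{11}$$

If $K<\nu\lambda$, then $\Psi_q\le2\sqrt{\nu(V+\lambda)/k}$, and the trivial bound $\mathrm{CCE}\ge0$ for i.i.d. uniform radii will suffice. So assume $K\ge\nu\lambda$, and use Appendix C.1 with

$$\varepsilon=\sqrt{2\sigma^2K/k},\qquad k_i=\lfloor kK_i/K\rfloor,\qquad \xi=1/\lambda .$$

For large $T$ we have $k^{-1/2}\le\varepsilon=o(1)$ and $k_i\varepsilon^2\le2\sigma^2K_i$. Since $A_i\le\lambda/2$, we also have

$$(1+2\nu)K_i\le A_i-2\nu\lambda\quad\text{whenever }i\in\{1,2\}\text{ and }K_i>0.\tag{12}$$

Let $\mathbb Q_0$ be the i.i.d. process with law $P[\gamma]$. The first $\lfloor T/k\rfloor$ consecutive intervals of length $k$ cover at least half of $[T]$. By (5), one of them, $I$, has $\mathrm{CCE}(I)\le T^{-1/2+o(1)}$ under $\mathbb Q_0$. Divide $I$ into consecutive phases of lengths $k_1,k_2,k_3$, followed by at most two spare steps.

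Draw $\theta$ uniformly from

$$\Theta=[c+r/2,\ c+(1+\xi)r/2],$$

so that $\varepsilon\le\gamma(\theta)\le(1+\xi)\varepsilon$. We build a process $\mathbb P_\theta$ that uses $P[\gamma]$ outside $I$ and $P[\gamma-\gamma(\theta)]$ on the spare steps. Empty phases are skipped.

**Phase 1: detection.** Draw $S_t$ from $P[\gamma-\gamma(\theta)]$, whose quantile is $\theta$. Let $E_t=\{|G(\hat s_t)-c|>\xi\varepsilon\}$. Outside $E_t$ we have $\hat s_t\in J$ and

$$|\Gamma_t(\hat s_t)|=|\gamma(\hat s_t)-\gamma(\theta)|\ge(1-\xi)\varepsilon .$$

By Markov's inequality and the choice of $I$,

$$\frac1k\sum_{t\in\text{Phase 1}}\mathbb Q_0(E_t)\le\frac{T^{-1/2+o(1)}}{\xi\varepsilon}\le e^{-A_1+o(\lambda)}.$$

Up to the end of this phase, the shifts between $\mathbb P_\theta$ and $\mathbb Q_0$ satisfy

$$\sum_td_t^2\le k_1(1+\xi)^2\varepsilon^2\le2\sigma^2(K_1+2).$$

Lemma C.1, Jensen's inequality and (12) give, uniformly in $\theta$,

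$$\frac1k\sum_{t\in\text{Phase 1}}\mathbb P_\theta(E_t)\le\big(e^{-2\nu\lambda+o(\lambda)}\big)^{\nu/(1+\nu)}=o(1).$$

So this phase contributes at least $k_1\varepsilon-o(k\varepsilon)$ to $k\,\mathrm{CCE}(I)$.

**Phase 2: search.** If this phase is nonempty, then $V<\lambda/\nu$ and $A_2>3\nu\lambda$. Hence $\varepsilon=O(\sqrt{\lambda/k})$ and

$$2\varepsilon/r=(2\varepsilon)^{(q-2)/(q-1)}\le e^{-A_2+o(\lambda)}=o(1).\tag{13}$$

Given the history, the function $\varphi_t(z)=\mathbb E[h_{z,\varepsilon}(\hat s_t)\mid\mathcal F_t]$ is continuous and is determined by the algorithm. Let $z_t$ be its smallest zero in $\Theta$. If it has none, let $z_t$ be the right endpoint of $\Theta$ when $\varphi_t>0$, and the left endpoint when $\varphi_t<0$. As a function of the history, $z_t$ does not depend on $\theta$.

Put $\psi_t=\gamma-\varepsilon+\varepsilon h_{z_t,\varepsilon}$, and draw $S_t$ from $P[\psi_t-\psi_t(\theta)]$. Since $|\psi_t(\theta)|\le(1+\xi)\varepsilon$, both $\psi_t$ and $\psi_t-\psi_t(\theta)$ are admissible. The quantile is again $\theta$.

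By (13), the interval $[z_t-\varepsilon,z_t+\varepsilon]$ lies in $J$. The density is at least $1$ there, so for all $x\in\mathbb R$,

$$|\Gamma_t(x)|=|F_t(x)-F_t(\theta)|\ge\varepsilon\,|h_{z_t,\varepsilon}(x)-h_{z_t,\varepsilon}(\theta)| .$$

Suppose $\theta\le z_t-\varepsilon$. Then $h_{z_t,\varepsilon}(\theta)=-1$. Also $z_t$ is not the left endpoint of $\Theta$, so $\varphi_t(z_t)\ge0$. The case $\theta\ge z_t+\varepsilon$ is symmetric. Therefore

$$\mathbb E_\theta\big[|\Gamma_t(\hat s_t)|\,\big|\,\mathcal F_t\big]\ge\varepsilon\,\mathbf 1\{|z_t-\theta|\ge\varepsilon\}.\tag{14}$$

It remains to show that $z_t$ is rarely close to $\theta$. Let $\mathbb Q_1$ use $P[\gamma]$ before $I$, $P[\gamma-\varepsilon]$ in Phase 1, and $P[\psi_t]$ in Phase 2. This process does not depend on $\theta$. So, by (13), the average over $\theta$ of $\mathbb Q_1(|z_t-\theta|<\varepsilon)$ is at most

$$4\varepsilon/(\xi r)\le e^{-A_2+o(\lambda)}.$$

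Up to the end of Phase 2, the shifts between $\mathbb P_\theta$ and $\mathbb Q_1$ satisfy

$$\sum_td_t^2\le k_1\xi^2\varepsilon^2+k_2(1+\xi)^2\varepsilon^2\le2\sigma^2(K_2+2).$$

By Lemma C.1, Jensen's inequality and (12), the average over $\theta$ of $\mathbb P_\theta(|z_t-\theta|<\varepsilon)$ is $o(1)$, uniformly in $t$. By (14), this phase contributes at least $k_2\varepsilon-o(k\varepsilon)$ on average over $\theta$.

**Phase 3: fluctuation.** Draw independent uniform signs $\omega_t$ in advance. Let $S_t$ have density $L$ on $[\theta-\varepsilon/L,\theta+\varepsilon/L]$. On each side let its density be constant, chosen so that its quantile is $\theta+\omega_t\varepsilon/L$. These constants are $1+o(1)$, so the density conditions of $\mathcal P_q$ hold.

Let $\Gamma^+$ and $\Gamma^-$ be the two possible functions $\Gamma_t$. Then $|\Gamma^+(x)|+|\Gamma^-(x)|\ge2\varepsilon$ for every $x$. Indeed, equality holds between the two quantiles, and outside them one term alone is at least $2\varepsilon$. Since $\omega_t$ is independent of $(\theta,\hat s_t)$, this phase contributes at least $k_3\varepsilon$ on average.

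**Conclusion.** Adding the phases, some fixed choice of $\theta$ and $(\omega_t)$ gives a process in $\mathcal P_q$ with $\mathrm{CCE}(I)\ge(1-o(1))\varepsilon$. Its quantiles are deterministic, so

$$\mathrm{Var}_I\le\sum_{t\in I}(s_t^\star-\theta)^2=k_3\varepsilon^2/L^2\le V.$$

By (11), $\varepsilon\ge\Psi_q-\sqrt{3\nu(V+\lambda)/k}$. As $\nu$ was arbitrary, this proves the theorem for finite $q$. When $k=T$, Phase 1 is empty and (5) is not needed.

For $q=\infty$, the class contains $\mathcal P_{q'}(L,2^{1-q'},a)$ for every finite $q'$, and (5) passes to these subclasses. Since $k(\Psi_\infty^2-\Psi_{q'}^2)\le\lambda/(q'-1)$, taking $q'$ arbitrarily large finishes the proof. ∎

### C.3 Proof of the Lower Bound in Theorem 4.4

It suffices to obtain each of the two terms separately. For $\omega=\pm1$, the law $P[\gamma+\omega\varepsilon]$ has quantile $c-\omega r/2$.

**The term in $k$.** Take $\varepsilon=\sigma/\sqrt{6k}$. Let $\mathbb P$ and $\mathbb Q$ be the i.i.d. processes with $\omega=1$ and $\omega=-1$. On $[k]$, Lemma C.1 applies with $\nu=1$ and $K=1/3$, and gives $\mathbb P(E)\le\sqrt{e\,\mathbb Q(E)}$. Hence

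$$\mathbb Q(\hat s_t<c)+\mathbb P(\hat s_t\ge c)\ge1/12\quad\text{for every }t\le k.$$

One of the two processes therefore has $\mathrm{QE}([k])\ge r/48=\Omega(k^{-1/(2q-2)})$. Both have zero variation.

**The term in $V$.** Let $V>0$, and choose $\varepsilon$ so that $r=(V/(4k))^{1/q}=o(1)$. The density of $P[\gamma+\omega\varepsilon]$ has the form $f+\omega\varepsilon\phi$. Here $\phi$ is bounded uniformly in $T$, vanishes on $J$, and integrates to $1$ on the left of $J$ and to $-1$ on the right. The density $1-\omega r\phi/2$ also satisfies the conditions of $\mathcal P_q$, and its quantile is $c+\omega r/2$.

Draw one uniform sign $\omega$. Independently at each step, select the second density with probability

$$\pi=\frac{\varepsilon}{\varepsilon+r/2}\le r^{q-2},$$

and the first density otherwise. Each realization of these choices defines a process in $\mathcal P_q$ with independent radii. We now average over realizations.

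Since $(1-\pi)\varepsilon=\pi r/2$, the mixture has density $(1-\pi)f+\pi$, which does not depend on $\omega$. So the quantile $s_t^\star$ of the selected density is uniform on $\{c\pm r/2\}$ and independent of $\hat s_t$. This gives

$$\mathbb E\min\{|\hat s_t-s_t^\star|,r\}\ge r/2 .$$

For each realization, $\mathrm{Var}_{[k]}$ is at most $r^2$ times the number of steps in $[k]$ that use the second density. Its mean is thus at most $kr^q=V/4$. By Markov's inequality, realizations with $\mathrm{Var}_{[k]}>V$ have probability at most $1/4$, so they contribute at most $r/4$ to the last display. Some realization therefore has $\mathrm{Var}_{[k]}\le V$ and $\mathrm{QE}([k])\ge r/4=\Omega((V/k)^{1/q})$. ∎
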